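# The Matrix-Vector Cost of Log-determinant Computation with Many Unobserved Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $k$ of the $d$ variables of a Gaussian model are observed, the likelihood involves the log-determinant of a $k\times k$ Schur complement of the precision matrix. Han, Malioutov and Shin estimate it by subtracting two stochastic Chebyshev estimates. We study how many matrix-vector products this task requires. For condition number $\kappa$, additive error $\eta\le k$ and constant success probability, we give an algorithm that uses $O(\mathcal M)$ products, where
$$\mathcal M=\sqrt\kappa\,\bigl(k\log(1+\eta^{-2})+\log(2k/\eta)\bigr).$$
Our main result is a matching lower bound $\Omega(\min\{d,\mathcal M\})$ against all adaptive randomized algorithms, for $\kappa$ above an absolute constant. It holds for every $d\ge 2k$ when $\eta\le c\sqrt{k/\log 2k}$, and for every $\eta\le k$ when $d$ is large enough. For such $\kappa$, error $\varepsilon\le1$ per observed variable costs $\Theta(\sqrt\kappa/\varepsilon)$ products in the worst case over $k$ and $d$. The hard matrices are dense, and the bounds count products only.

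## 1 Introduction

Large Gaussian models are seldom fully observed. In the ozone experiment of Han, Malioutov and Shin [1], a field of more than six million variables is fitted to about 172,000 measurements. Split the precision matrix according to the observed variables $o$ and the hidden variables $z$. The marginal likelihood then contains the term
$$\Phi(J)=\log\det\bigl(J_o-J_{oz}J_z^{-1}J_{zo}\bigr)=\log\det J-\log\det J_z,\qquad J=\begin{pmatrix}J_o&J_{oz}\\ J_{zo}&J_z\end{pmatrix}.$$

The method of [1] estimates both terms on the right with Chebyshev polynomials and random probe vectors. Its additive guarantee scales with the full dimension $d$, so it asks for at least $(d/\eta)^2$ probes to reach error $\eta$. An alternative is to solve one linear system for each of the $k$ observed variables, using $O(k\sqrt\kappa\log(2k/\eta))$ products. This paper determines how far any method based on matrix-vector products can improve on these.

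**Contribution.** We give an algorithm that uses $O(\mathcal M)$ products regardless of $d$. We prove that $\min\{d,\mathcal M\}$ is the optimal order for $\kappa\ge\kappa_0$, an absolute constant, in two ranges:

- $d\ge2k$ and $\eta\le c\sqrt{k/\log 2k}$;
- $\eta\le k$ and $d$ sufficiently large.

The formula has three regimes. At low accuracy the cost is that of one polynomial, $\sqrt\kappa\log(2k/\eta)$. At moderate accuracy it is $k/\eta^2$ probes times degree $\sqrt\kappa$. At high accuracy it is $k\sqrt\kappa\log(1/\eta)$.

Two new arguments drive the lower bound. The first tilts the Wishart distribution by a power of $\det(W+\lambda I)$. A log-convexity property, valid for every transcript, then limits what adaptive queries reveal about $\lambda$. The second shows that a query can barely shrink the volume spanned by $k$ residual vectors.

**Related work.** Our algorithm combines Hutchinson's estimator [2] with multilevel sampling over polynomial degrees, as proposed by Hallman and Troester [3]. It also uses the exact evaluation of polynomials under low-rank updates [4]. What we add is an expansion of the logarithm whose levels have variance $O(k)$, with no logarithmic loss.

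Lower bounds for trace estimation [5, 6] capture the number of probes but involve no condition number. Chewi et al. [8] and Dereziński, Epperly and Meyer [9] bound the cost of spectral sums by the polynomial degree, with no factor for the number of probes. Zhou and Suzuki [10] sharpen the bound of [8] for Gaussian sampling. Zhang et al. [11] prove joint rank and accuracy bounds for low-rank approximation. We know of no published lower bound that addresses $\Phi$ in the presence of hidden variables.

We rely on the description of a queried Wishart matrix due to Braverman, Hazan, Simchowitz and Woodworth [7]. Our tilted law is a matrix Kummer-gamma distribution [13], which we analyze with a loop equation, a standard random-matrix tool [14]. Section 4.3 adapts the Krylov simulation of [8]; see also [12].

**Organization.** Section 2 fixes the model and collects known facts. Section 3 states the algorithm and the bounds. Sections 4 and 5 prove the lower and upper bounds, and the appendix proves the corollaries.

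## 2 Background

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 2.1 The Matrix-Vector Model

The input is a symmetric $J\in\mathbb R^{d\times d}$ with eigenvalues in $[1/\kappa,1]$, and the first $k$ variables are observed. If $U$ denotes the first $k$ columns of the identity, then $\Phi(J)=-\log\det(U^\top J^{-1}U)$.

An algorithm chooses vectors $v$ adaptively, by measurable randomized rules, and receives $Jv$ exactly. Let $Q(d,k,\kappa,\eta)$ be the least number of products with which some algorithm outputs $\Gamma$ satisfying
$$\Pr\bigl[\,|\Gamma-\Phi(J)|\le\eta\,\bigr]\ge2/3\quad\text{for every such }J.$$
Reading the whole matrix gives $Q\le d$.

Rescaling $J$ shifts $\Phi$ by a known amount, and appending an identity block leaves $\Phi$ unchanged. A hard instance may therefore have fewer than $k$ observed and fewer than $d-k$ hidden variables. Its spectrum may lie in any known interval whose endpoints have ratio at most $\kappa$.

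### 2.2 Wishart Matrices under Adaptive Queries

Let $\mathcal W(n,N)$ be the law of $XX^\top$ for an $n\times N$ standard Gaussian matrix $X$. The case $b=1$ of the next lemma is from [7].

**Lemma 1.** *Let $W_1,\dots,W_b\sim\mathcal W(n,N)$ be independent, with $N\ge n$. Query each with $t<n$ orthonormal vectors, chosen from all earlier answers and from independent side information. Then $W_j=B_j+\widetilde W_j$, where $B_j\succeq0$ has rank $t$ and is determined by the transcript. Given the transcript, the $\widetilde W_j$ are independent. Each is Wishart with $N-t$ degrees of freedom on the orthogonal complement of its queries.*

**Proof.** Fix a unit vector $v$, and rotate $X$ on the right so that $X^\top v$ lies along the first axis. This gives
$$Wv=\chi^2v+\chi z,\tag{1}$$
where $\chi^2\sim\chi^2_N$ and $z$ is standard Gaussian on $v^\perp$. The matrix $W-Wvv^\top W/(v^\top Wv)$ is Wishart with $N-1$ degrees of freedom on $v^\perp$, and these three objects are independent. A further query to $W_j$ is equivalent to a query to $\widetilde W_j$, so induction applies. ∎

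We also use three published facts.

**(F1)** [15, Section 3.2] Let $W\sim\mathcal W(n,n+\nu)$ with $\nu\ge2$, and let $R\in\mathbb R^{n\times k}$ have rank $k$. Then $\mathbf EW^{-1}=I/(\nu-1)$, and
$$R^\top W^{-1}R=(R^\top R)^{1/2}S^{-1}(R^\top R)^{1/2}\quad\text{with }S\sim\mathcal W(k,k+\nu).$$

**(F2)** [16, Section 10] For an $n\times N$ standard Gaussian $X$ and a fixed $A$ with $\|A\|\le1$,
$$\Pr\bigl[\|AX\|>\|A\|_F+\sqrt N+t\bigr]\le e^{-t^2/2}.$$
If $n\ge2$ and $N\ge n+2$, then $\mathbf E\|X^+\|\le e\sqrt N/(N-n)$.

**(F3)** (Brascamp–Lieb [17].) Let $e^{-V}$ be a probability density on an open convex set, with $V\in C^2$ and $\nabla^2V\succeq D(x)\succ0$. Then $\mathbf{Var}f\le\mathbf E[\nabla f^\top D^{-1}\nabla f]$ for square-integrable $f\in C^1$.

## 3 Log-determinant Approximation with Hidden Variables

Recall that $\mathcal M=\sqrt\kappa\,(k\log(1+\eta^{-2})+\log(2k/\eta))$.

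### 3.1 Algorithm

Put $J'=\mathrm{diag}(I_k,J_z)$, so that $\Phi(J)=\mathrm{tr}(\log J-\log J')$. A product with $J'$ costs one product with $J$. With $T_j$ the $j$-th Chebyshev polynomial, let
$$r_j(x)=\frac{1-T_j(1-x)}{j^2x}.$$
Let $N$ be the least power of two with $N^2\ge4\kappa$. For integers $\ell\ge-\log_2N$, define
$$\pi_\ell=\begin{cases}r_{2^\ell N}&\ell\le0,\\ (r_N)^{2^\ell}&\ell>0,\end{cases}\qquad \varphi_\ell(x)=\int_1^x\frac{\pi_\ell(y)-\pi_{\ell+1}(y)}{y}\,dy .$$
Since $\pi_\ell(0)=1$, each $\varphi_\ell$ is a polynomial of degree less than $2^{\ell+1}N$.

> **Algorithm 1.**
> **Input:** products with $J$, and the parameters $k,\kappa,\eta$.
> **Initialize:** $\Gamma\leftarrow0$, and let $\ell_*$ be the least integer with $2^{\ell_*}\ge\log_2(4k/\eta)$.
> **For** $\ell=-\log_2N,\dots,\ell_*-1$:
> 1. Write $D_\ell=\varphi_\ell(J)-\varphi_\ell(J')$ and $m_\ell=\lceil10^5k\eta^{-2}2^{|\ell|/2}4^{-2^\ell}\rceil$.
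> 2. If $m_\ell\le k$, add to $\Gamma$ the average of $v^\top D_\ell v$ over $m_\ell$ fresh Rademacher vectors $v$.
> 3. Otherwise add $\mathrm{tr}\,D_\ell$, computed exactly by formula (9).
>
> **Output:** $\Gamma$.

**Theorem 2.** *Let $1\le k\le d$, $\kappa\ge1$ and $0<\eta\le k$. Algorithm 1 uses $O(\mathcal M)$ products, and $\Pr[\,|\Gamma-\Phi(J)|\le\eta\,]\ge0.9$.*

### 3.2 Matching Lower Bound

**Theorem 3.** *There are absolute constants $c,c_0,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $k\ge1$,*
$$Q(d,k,\kappa,\eta)\ge c\min\{d,\mathcal M\}$$
*in each of the following cases:*

*(a) $d\ge2k$ and $0<\eta\le c_0\sqrt{k/\log 2k}$;*

*(b) $0<\eta\le k$, and $d$ is sufficiently large in terms of $k,\kappa,\eta$.*

### 3.3 Application to Marginal Likelihoods

The additive guarantee of [1] measures error per variable. In that normalization the answer is simple.

**Corollary 4.** *For $\kappa\ge\kappa_0$ and $0<\varepsilon\le1$,*
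$$\sup_{d\ge k\ge1}Q(d,k,\kappa,\varepsilon k)=\Theta(\sqrt\kappa/\varepsilon).$$
*If $\varepsilon\le\kappa^{-1/2}$, this exceeds the fully observed cost $\sup_dQ(d,d,\kappa,\varepsilon d)$ by a factor $\Omega(\kappa^{1/4})$.*

Approximating the normalizing constant of the likelihood within a constant factor corresponds to $\eta=1$.

**Corollary 5.** *If $\kappa\ge\kappa_0$, $d\ge2k$ and $k$ exceeds an absolute constant, then $Q(d,k,\kappa,1)=\Theta(\min\{d,k\sqrt\kappa\})$.*

Under these hypotheses, reading the entire matrix is optimal up to a constant as soon as a $\kappa^{-1/2}$ fraction of the variables is observed.

## 4 Proof of Theorem 3

We treat the three accuracy regimes in turn and combine them in Section 4.4.

### 4.1 Moderate Accuracy: A Tilted Wishart Ensemble

Fix $\kappa\ge30$ and integers $1\le s\le n/2$. Put
$$\lambda_0=30n/\kappa,\qquad\omega=1+10\sqrt{\lambda_0n}\le1+55n/\sqrt\kappa,$$
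and assume $s\ge20\omega$. For $\lambda\in[\lambda_0,100\lambda_0]$, let $P_\lambda$ have density proportional to $\det(W+\lambda I)^{-s}$ with respect to $\mathcal W(n,n)$. Define
$$\psi(\lambda)=\log\Bigl(\lambda^{s^2/2}\,\mathbf E_{\mathcal W(n,n)}\det(W+\lambda I)^{-s}\Bigr),\qquad m_\lambda(\gamma)=\mathbf E_\lambda\,\mathrm{tr}\,\gamma(W+\gamma I)^{-1}.$$

Informally, the tilt pulls about $s$ eigenvalues down to the scale $\lambda$. We show that queries reveal little about $\lambda$, while a suitable Schur complement is sensitive to it.

**Lemma 6.** *The function $\psi$ is convex and decreasing. Suppose that $b$ independent samples from $P_\lambda$ each receive at most $n-s$ adaptive queries, and let $\mathcal T_\lambda$ be the law of the transcript, including any independent side information. Then*
$$\mathrm{KL}(\mathcal T_\lambda\,\|\,\mathcal T_{\lambda'})\le b(\lambda'-\lambda)\bigl(\psi'(\lambda')-\psi'(\lambda)\bigr).$$

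**Proof.** We may assume that each sample receives exactly $n-s$ orthonormal queries. Work first under $\mathcal W(n,n)$, and condition on the transcript $\tau$. By Lemma 1, each sample has the law of $B+P\Xi\Xi^\top P$. Here $B\succeq0$ has rank $n-s$, $P$ is an orthogonal projection, and $\Xi$ is $n\times s$ standard Gaussian.

Let $\Omega$ be an independent $n\times2s$ standard Gaussian matrix, and let $A\succeq0$. Integrating $\exp(-\frac12\|\Xi^\top A^{1/2}\Omega\|_F^2)$ in the two possible orders gives
$$\mathbf E\det(I+\Xi^\top A\Xi)^{-s}=\mathbf E\det(I+\Omega^\top A\Omega)^{-s/2}.$$
Take $A=P(B+\lambda I)^{-1}P$. The matrix determinant lemma yields
$$\mathbf E\bigl[\det(W+\lambda I)^{-s}\mid\tau\bigr]=\det(B+\lambda I)^{-s/2}\;\mathbf E_\Omega\det(B+P\Omega\Omega^\top P+\lambda I)^{-s/2}.\tag{2}$$

The $s$ zero eigenvalues of $B$ contribute exactly $\lambda^{-s^2/2}$ to the first factor. After multiplication by $\lambda^{s^2/2}$, expression (2) is therefore an average of products of functions $(a+\lambda)^{-s/2}$ with $a\ge0$. Such an average is decreasing, and it is log-convex by Hölder's inequality. Averaging over $\tau$ proves the claim about $\psi$.

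The samples are independent given $\tau$. So the density of $\mathcal T_\lambda$ with respect to the untilted transcript law is $\exp(L_\tau(\lambda)-b\psi(\lambda))$, where $L_\tau$ is convex. Differentiating the total mass gives $\mathbf E_\lambda L_\tau'(\lambda)=b\psi'(\lambda)$. Hence
$$\begin{aligned}\mathrm{KL}(\mathcal T_\lambda\|\mathcal T_{\lambda'})&=\mathbf E_\lambda[L_\tau(\lambda)-L_\tau(\lambda')]+b\bigl(\psi(\lambda')-\psi(\lambda)\bigr)\\&\le b(\lambda-\lambda')\psi'(\lambda)+b(\lambda'-\lambda)\psi'(\lambda').\qquad∎\end{aligned}$$

**Lemma 7.** *For $\lambda\in[\lambda_0,100\lambda_0]$,*
$$s/2\le m_\lambda(\lambda)\le s,\qquad 0\le-\lambda\psi'(\lambda)\le3s\omega .$$
*Moreover, $m_{100\lambda_0}(\lambda_0)\le s/4$.*

**Proof.** Write $m=m_\lambda$. Differentiation gives
$$-\lambda\psi'(\lambda)=s\,m(\lambda)-s^2/2.\tag{3}$$
Since $\psi$ is decreasing, $m(\lambda)\ge s/2$.

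Under $P_\lambda$, the ordered eigenvalues have density
$$p(x)\propto\prod_ix_i^{-1/2}e^{-x_i/2}(x_i+\lambda)^{-s}\prod_{i<j}(x_j-x_i).\tag{4}$$
Fix $\gamma>0$ with $\gamma\ne\lambda$, and put $h_i=\gamma/(x_i+\gamma)$ and $H=\sum_ih_i$. We have $\sum_i\int\partial_i(x_ih_i\,p)=0$, because the boundary terms vanish. Also $\partial_i(x_ih_i)=h_i^2$ and $(x_ih_i-x_jh_j)/(x_i-x_j)=h_ih_j$. The identity becomes
$$\mathbf E H^2=\mathbf E\Bigl[H-\sum_ih_i^2+\sum_ix_ih_i+2s\sum_i\frac{x_ih_i}{x_i+\lambda}\Bigr].$$
Apply Jensen's inequality on the left, and use $x_ih_i\le\gamma$ and partial fractions on the right:
$$m(\gamma)^2\le m(\gamma)+\gamma n+\frac{2s\gamma}{\gamma-\lambda}\bigl(m(\gamma)-m(\lambda)\bigr).\tag{5}$$

First take $\gamma=s\lambda/\omega$. Then $\gamma n\le s\omega$, and (5) gives
$$\begin{aligned}2s\,m(\lambda)&\le(2s+1)m(\gamma)-(1-\omega/s)m(\gamma)^2+s\omega\\&\le\frac{(s+1/2)^2}{1-\omega/s}+s\omega\;\le\; s^2+6s\omega .\end{aligned}$$
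With (3), this proves both upper bounds in the display.

Next take $\lambda=100\lambda_0$ and $\gamma=\lambda_0$. Now (5) gives $m(\gamma)^2\le m(\gamma)+\lambda_0n+2s^2/99$. Therefore $m(\gamma)\le\omega+s/7\le s/4$. ∎

We now attach $s$ observed variables. Let $G$ be an independent $n\times s$ standard Gaussian matrix, put $\alpha=1/576$, and define
$$J(W,G)=\begin{pmatrix}\lambda_0I_s&\lambda_0\sqrt{\alpha/s}\,G^\top\\ \lambda_0\sqrt{\alpha/s}\,G&W+\lambda_0I\end{pmatrix},\qquad Y=\frac\alpha sG^\top\lambda_0(W+\lambda_0I)^{-1}G.$$
The Schur complement is $\lambda_0(I-Y)$. Let $u(y)=-\log(1-y)$ for $y\le1/4$, continued linearly with slope $4/3$. Put $F=\mathrm{tr}\,u(Y)$ and $\mu(\lambda)=\mathbf E_\lambda F$.

**Lemma 8.** *We have $\mu(\lambda_0)-\mu(100\lambda_0)\ge\alpha s/6$, and $\mathbf{Var}_\lambda F\le C$ for all $\lambda\in[\lambda_0,100\lambda_0]$.*

**Proof.** For $y\ge0$ we have $y\le u(y)\le4y/3$. Also $\mathbf E_\lambda\mathrm{tr}\,Y=\alpha m_\lambda(\lambda_0)$. Lemma 7 thus gives $\mu(\lambda_0)\ge\alpha s/2$ and $\mu(100\lambda_0)\le\alpha s/3$.

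For the variance, write $G$ in an eigenbasis of $W$. Its rows $g_i$ remain standard Gaussian and independent of the eigenvalues. Use the coordinates $t_i=\log x_i$ on the convex set $t_1<\dots<t_n$.

The function $\log(e^{t_j}-e^{t_i})$ is concave there for $i<j$. By (4), the negative log-density of $(t,G)$ therefore has Hessian at least
$$\mathrm{diag}\bigl(s\,w_\lambda(x_i)\bigr)\oplus I,\qquad w_\lambda(x)=\frac{\lambda x}{(x+\lambda)^2}.$$
Since $|u'|\le2$ and $w_{\lambda_0}\le100w_\lambda$,
$$|\partial_{t_i}F|\le\frac{C\|g_i\|^2}{s}w_\lambda(x_i),\qquad\|\nabla_GF\|_F^2\le\frac C{s^2}\sum_i\frac{\lambda\|g_i\|^2}{x_i+\lambda}.$$
Finally, $\mathbf E\|g_i\|^2=s$, $\mathbf E\|g_i\|^4\le3s^2$ and $w_\lambda(x)\le\lambda/(x+\lambda)$. So (F3) gives $\mathbf{Var}_\lambda F\le Cm_\lambda(\lambda)/s\le C$. ∎

**Proposition 9.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $\kappa\ge30$, and let $n,s,b$ be positive integers such that*
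$$C_1\bigl(n/\sqrt\kappa+\log2b\bigr)\le s\le n/2,\qquad\text{and either }b=1\text{ or }s=n/2 .$$
*If $Q(b(n+s),bs,\kappa,\eta)\le n/2$, then $\eta\ge c_1\sqrt{bs/(1+n/\sqrt\kappa)}$.*

**Proof.** Taking $C_1$ large makes $s/\omega$ as large as we need. Let $J$ be the direct sum of $b$ independent copies of $J(W,G)$ with $W\sim P_\lambda$. Reveal the matrices $G$. One product with $J$ then costs one query to each $W$.

*The input is valid with probability at least $0.98$.* The tilt is proportional to
$$\int\exp\bigl(-\tfrac12\mathrm{tr}\,Z^\top(W+\lambda I)Z\bigr)\,dZ,\qquad Z\in\mathbb R^{n\times2s}.$$
So $P_\lambda$ is a mixture of Wishart laws with covariances $(I+ZZ^\top)^{-1}\preceq I$. By (F2), $\|W\|\le9n$ except with probability $e^{-n/2}$.

The bound $\mathrm{tr}\,\lambda_0(W+\lambda_0I)^{-1}\le100s$ always holds if $s=n/2$. If $b=1$, it holds with probability at least $0.99$ by Lemma 7 and Markov's inequality. Given this bound, (F2) yields $\|Y\|\le144\alpha=1/4$ except with probability $e^{-s/2}$.

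For large $C_1$, these events hold in all blocks with probability at least $0.98$. Each block then lies between $\frac12$ and $\frac32$ times $\mathrm{diag}(\lambda_0I,W+\lambda_0I)$. The spectrum is therefore in $[\lambda_0/2,\ 3(9n+\lambda_0)/2]$, whose endpoints have ratio $0.9\kappa+3\le\kappa$. Moreover,
$$\Phi(J)=bs\log\lambda_0-\sum_{j=1}^bF_j .$$

*Two parameters are hard to distinguish.* Put $M=\lceil200\sqrt{bs\omega}\rceil$. By continuity and Lemma 8, there are $\lambda_0<\lambda_1<\dots<\lambda_M\le100\lambda_0$ with $\mu(\lambda_{i-1})-\mu(\lambda_i)=\alpha s/(6M)$. Lemmas 6 and 7 and the Cauchy–Schwarz inequality give
$$\sum_{i=1}^M\sqrt{\mathrm{KL}(\mathcal T_{\lambda_{i-1}}\|\mathcal T_{\lambda_i})}\le\sqrt{99b\lambda_0\,|\psi'(\lambda_0)|}\le\sqrt{297\,bs\omega}.$$
Some consecutive pair thus has divergence below $0.01$. By Pinsker's inequality, its total variation distance is below $0.1$.

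*An accurate algorithm distinguishes them.* For this pair, the means of $\sum_jF_j$ differ by
$$g=\frac{\alpha bs}{6M}\ge c\sqrt{bs/\omega}.$$
By Lemma 8, the sum deviates from its mean by more than $g/4$ with probability at most $C\omega/s\le0.01$.

If $\eta<g/4$, thresholding the output identifies the parameter with probability at least $2/3-0.03$ under either hypothesis. This requires total variation distance above $0.27$, a contradiction. ∎

### 4.2 High Accuracy: The Volume of the Residuals

**Proposition 10.** *Let $\kappa\ge\kappa_0$, and let $q$ be an integer with $k+4\le q\le d/4$. If $Q(d,k,\kappa,\eta)\le q$, then $\eta\ge c\exp\bigl(-Cq/(k\sqrt\kappa)\bigr)$.*

**Proof.** Put $n=4q$ and $\nu=k+4+\lceil C_2n/\sqrt\kappa\rceil$, with $C_2$ a large constant. For $\kappa_0$ large we have $\nu\le n$. Take the input $W\sim\mathcal W(n,n+\nu)$.

By (F2), its spectrum lies in a fixed interval $[c\nu^2/n,\,Cn]$ with probability at least $0.98$. The choice of $C_2$ makes the ratio of the endpoints at most $\kappa$. So the algorithm succeeds with probability at least $0.64$. We may assume that it makes exactly $q$ orthonormal queries.

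*Elimination.* Let $W_t$ be the remainder in Lemma 1 after $t$ queries, and let $v$ be the next query. Starting from $R_0=U$ and $K_0=0$, put
$$R_{t+1}=R_t-\frac{W_tv\,v^\top R_t}{v^\top W_tv},\qquad K_{t+1}=K_t+\frac{R_t^\top v\,v^\top R_t}{v^\top W_tv}.$$
The transcript determines these matrices, and the columns of $R_t$ are orthogonal to the first $t$ queries. Block inversion gives
$$U^\top W^{-1}U=K_t+R_t^\top W_t^+R_t.\tag{6}$$

*Each query barely shrinks $V_t=\det(R_t^\top R_t)$.* By (1), the update applies the map $y\mapsto y-(v+z/\chi)v^\top y$. Here $z$ is standard Gaussian in dimension $n-t-1$, and $\chi^2\sim\chi^2_{n+\nu-t}$.

Choose an orthonormal basis of the range of $R_t$ whose first $k-1$ vectors are orthogonal to $v$. The map fixes those vectors. Write the last one as $av+\sqrt{1-a^2}\,w$, with $w$ a unit vector orthogonal to $v$ and to the others. Then
$$V_{t+1}/V_t=\bigl\|\sqrt{1-a^2}\,w-az'/\chi\bigr\|^2,$$
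where $z'$ is the part of $z$ orthogonal to the fixed vectors. It is standard Gaussian in a space of dimension $p=n-t-k$ that contains $w$. In particular, $V_{t+1}>0$ almost surely.

For any fixed $y$ in that space,
$$\mathbf E\|y+z'\|^{-2}\le\frac1{\|y\|^2+p-4}.\tag{7}$$
Indeed, the left side equals $A=\mathbf E(p-2+2j)^{-1}$, where $j$ is Poisson with mean $\|y\|^2/2$. The Poisson size-bias identity gives $\|y\|^2A=\mathbf E[2j/(p-4+2j)]\le1-(p-4)A$.

Apply (7) conditionally on $\chi$, and then use the convexity of $1/x$. Given the past,
$$\mathbf E\frac{V_t}{V_{t+1}}\le\mathbf E\frac1{1-a^2+a^2(p-4)/\chi^2}\le1-a^2+a^2\,\frac{n+\nu-t}{n-t-k-4}\le1+\frac{4\nu}n .$$
Since $V_0=1$ and $q=n/4$, we obtain
$$\mathbf E\,V_q^{-1}\le e^\nu.\tag{8}$$

*The remaining uncertainty.* Let $X=R_q^\top W_q^+R_q$ and $S_0=(U^\top W^{-1}U)^{-1}$. By (F1),
$$X=(R_q^\top R_q)^{1/2}S^{-1}(R_q^\top R_q)^{1/2},$$
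where $S\sim\mathcal W(k,k+\nu)$ is independent of the transcript. By (8), (F1) and Markov's inequality, with probability at least $0.97$,
$$V_q\ge e^{-\nu}/100,\qquad\mathrm{tr}\,S\le200k\nu,\qquad\mathrm{tr}\,S_0^{-1}\le100k/(\nu-1).$$
On this event, the arithmetic–geometric mean inequality gives
$$\mathrm{tr}(S_0X)\ge k\Bigl(V_q\frac{\det S_0}{\det S}\Bigr)^{1/k}\ge cke^{-\nu/k}=:\theta .$$

Put $T=\log\mathrm{tr}\,S$. It is independent of $S/\mathrm{tr}\,S$ and of the transcript. It is the logarithm of a $\chi^2_{k(k+\nu)}$ variable, so by Stirling's formula its density is at most $C\sqrt{k\nu}$.

Condition on $S/\mathrm{tr}\,S$ and on the transcript, including the output $\Gamma$. By (6), $\Phi=-\log\det(K_q+X)$ is an increasing function of $T$ with derivative $\mathrm{tr}(S_0X)$. The set of $T$ where $|\Phi-\Gamma|\le\eta$ and this derivative is at least $\theta$ has Lebesgue measure at most $2\eta/\theta$. Hence
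$$0.64\le0.03+C\eta\sqrt{k\nu}/\theta .$$
It follows that $\eta\ge c\sqrt{k/\nu}\,e^{-\nu/k}\ge ce^{-2\nu/k}$. Since $\nu/k\le6+4C_2q/(k\sqrt\kappa)$, the claim follows. ∎

### 4.3 Low Accuracy: Polynomial Degree

**Proposition 11.** *If $\kappa\ge\kappa_0$, $0<\eta\le k$ and $d$ is large enough in terms of $k,\kappa,\eta$, then $Q(d,k,\kappa,\eta)\ge c\sqrt\kappa\log(2k/\eta)$.*

**Proof.** Fix $q$, and put $L=4q+1$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let
$$\Lambda=\mathrm{diag}(x_1,\dots,x_{2L})\otimes I_n,\qquad x_j=1+\rho^2-2\rho\cos(\pi j/L).$$
This matrix has condition number $\kappa$. Let $U_+$ have columns $L^{-1/2}\sum_{j\text{ even}}e_j\otimes e_a$ for $a\le k$, and define $U_-$ in the same way with odd $j$.

Averaging trigonometric polynomials over equally spaced points shows that $U_+^\top\Lambda^iU_+=U_-^\top\Lambda^iU_-$ for $0\le i\le4q$. The Fourier series of the Poisson kernel gives
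$$U_\pm^\top\Lambda^{-1}U_\pm=\frac1{1-\rho^2}\cdot\frac{1\pm\rho^L}{1\mp\rho^L}\,I_k .$$
Let $J_\pm=O\Lambda O^\top$, where $O$ is a uniformly random orthogonal matrix subject to $OU_\pm=U$. The two values of $\Phi$ differ by more than $4k\rho^L$. We show that $q$ products cannot distinguish the two cases as $n\to\infty$.

*Simulation.* Let $G=(g_1,\dots,g_q)$ be standard Gaussian. Define
$$\mathcal K_0=\mathrm{range}\,U_\pm,\qquad\mathcal K_t=\mathrm{span}(\mathcal K_{t-1},g_t)+\Lambda\,\mathrm{span}(\mathcal K_{t-1},g_t).$$
We expose $O$ gradually. Before query $t$, it is known on $\mathcal K_{t-1}$ and is a uniformly random isometry on the complement.

Write the query as $v=Oy+\beta w$, where $y\in\mathcal K_{t-1}$ and $w\perp O\mathcal K_{t-1}$ is a unit vector. Then $O^\top w$ is uniform on the unit sphere of $\mathcal K_{t-1}^\perp$. We realize it as the normalized projection of $g_t$. Now $\Lambda O^\top v\in\mathcal K_t$, so exposing $O$ on the rest of $\mathcal K_t$ answers the query.

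This exposure maps new Gram–Schmidt vectors to fresh random orthonormal vectors. All the coefficients it needs are determined by the queries and by the inner products among the columns of $\Lambda^iU_\pm$ and $\Lambda^iG$, for $i\le q$. The transcript is therefore the same randomized function of this Gram matrix in both cases.

*The two Gram matrices.* Their entries are of three kinds, each with $i\le2q$.

- The blocks $U_\pm^\top\Lambda^iU_\pm$ agree.
- The blocks $U_\pm^\top\Lambda^iG$ are jointly Gaussian with the same covariance in both cases. They depend only on the rows $G_0$ of $G$ indexed by $a\le k$.
- The blocks $G^\top\Lambda^iG$ equal $\sum_jx_j^i(A_j+S_j)$. Here $A_j$ is a function of $G_0$, and the $S_j\sim\mathcal W(q,n-k)$ are independent of each other and of $G_0$.

As $n\to\infty$, the density of $(S_j-nI)/\sqrt n$ converges in $L^1$ to a Gaussian density. A fixed shift of $S_j$ thus changes its law by $o(1)$ in total variation. The law of $G_0$ does not depend on $n$, so by dominated convergence we may delete all the $A_j$ at a cost of $o(1)$. After that deletion the two laws coincide.

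Hence $Q>q$ for large $d$ whenever $2k\rho^{4q+1}\ge\eta$. The bound $\log(1/\rho)\le2/(\sqrt\kappa-1)$ finishes the proof. ∎

### 4.4 Proof of the Theorem

We first show that, for suitable absolute constants $a,c_2,k_0$,
$$Q>a\min\{d,k\sqrt\kappa/\eta^2\}\quad\text{if }k\ge k_0,\ d\ge2k,\ 1\le\eta\le c_2\sqrt{k/\log2k}.\tag{$*$}$$
We choose $a\le1/4$ small, then $c_2$ small, and then $k_0$ large. In particular, $c_2\sqrt{k/\log2k}\ge1$ for $k\ge k_0$.

Let $q$ be the integer part of the right side of $(*)$, and set
$$n=2q,\qquad s=\min\{k,q\},\qquad b=\max\{1,\lfloor k/n\rfloor\}.$$
The constants ensure that $s\ge2C_1\log2k$. We also have $s\ge2C_1n/\sqrt\kappa$: for $s=k$ because $a$ is small, and for $s=q$ because $\kappa\ge\kappa_0$.

Next, $k/4\le bs\le k$ and $bn\le\max\{n,k\}\le d-k$. Finally, $b>1$ implies $s=n/2$. If $Q\le q$, Proposition 9 therefore applies and gives
$$\eta\ge\frac{c_1}2\sqrt{\frac k{1+2ak/\eta^2}}=\frac{c_1\eta}{2\sqrt{\eta^2/k+2a}}>\eta .$$
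This contradiction proves $(*)$.

*Part (a).* In this range $\log(2k/\eta)\le Ck\log(1+\eta^{-2})$, so only the first term of $\mathcal M$ matters. Let $\eta_0$ be a small absolute constant. Choose $c_0\le c_2$ so small that $k<k_0$ forces $\eta<\eta_0$. There are three cases.

1. Suppose $\eta\ge\eta_0$. Then $k\ge k_0$, and $(*)$ applied at error $\max\{1,\eta\}$ gives the claim.
2. Suppose $\eta<\eta_0$ and $d\ge20k$. Put $q=\lfloor\min\{d/4,\,c_3k\sqrt\kappa\log(1/\eta)\}\rfloor$, with $c_3$ small. For small $\eta_0$ we have $q\ge5k\ge k+4$. If $Q\le q$, Proposition 10 gives $\eta\ge c\sqrt\eta$, which is false for small $\eta_0$.
3. Suppose $\eta<\eta_0$ and $d<20k$. If $k\ge k_0$, then $(*)$ at error $1$ gives $Q\ge cd$. Otherwise $d$ is bounded, and $Q\ge1$ because the inputs $I$ and $I/\kappa$ need different outputs.

*Part (b).* If $\eta\le c_0\sqrt{k/\log2k}$, use part (a). Otherwise,
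$$k\log(1+\eta^{-2})\le k/\eta^2\le C\log(2k/\eta),$$
as one checks separately for $\eta\le\sqrt k$ and $\eta>\sqrt k$. Proposition 11 then gives $Q\ge c\mathcal M$. ∎

## 5 Proof of Theorem 2

Both $J$ and $J'$ have spectrum in $[1/\kappa,1]$, and $J-J'$ has rank at most $2k$. We first bound the size of each level.

**Lemma 12.** *For every level $\ell$, $\|D_\ell\|_F^2\le98k\,4^{-2^\ell}$.*

**Proof.** For symmetric $A,B$ and Lipschitz $g$, expanding in the two eigenbases gives $\|g(A)-g(B)\|_F\le\mathrm{Lip}(g)\|A-B\|_F$.

With $x=2\sin^2\theta$ we have $r_j(x)=\sin^2(j\theta)/(j^2\sin^2\theta)$. Consequently,
$$0\le r_j(x)\le\min\Bigl\{1,\frac2{j^2x}\Bigr\}\le\frac3{1+j^2x},\qquad r_j-r_{2j}=\frac{j^2x}2r_j^2 .$$

Suppose $\ell<0$, and put $j=2^\ell N$. Then $0\le\varphi_\ell'(x)\le\frac92j^2/(1+j^2x)^2$. So $\varphi_\ell$ is a $\frac92$-Lipschitz function of $(1+j^2x)^{-1}$. The matrix $(I+j^2J)^{-1}-(I+j^2J')^{-1}$ has rank at most $2k$ and norm at most $1$. Hence $\|D_\ell\|_F^2\le41k\le98k\,4^{-2^\ell}$.

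Suppose $\ell\ge0$. On $[1/\kappa,1]$ we have $r_N(x)\le1/(2\kappa x)\le1/2$, so
$$0\le\varphi_\ell'(x)\le\pi_\ell(x)/x\le2^{-2^\ell}/(\kappa x^2).$$
Thus $\varphi_\ell$ is a $2^{-2^\ell}$-Lipschitz function of $(\kappa x)^{-1}$, and the same argument applies. ∎

We now prove the theorem.

*Bias.* Since $r_1=1$, the levels telescope:
$$\log x=\sum_{\ell<\ell_*}\varphi_\ell(x)+e(x),\qquad e'(x)=\pi_{\ell_*}(x)/x .$$
The total variation of $e$ on $[1/\kappa,1]$ is at most $2^{-2^{\ell_*}}\le\eta/(4k)$. The eigenvalue counting functions of $J$ and $J'$ differ by at most $2k$. Integration by parts gives $|\mathrm{tr}\,e(J)-\mathrm{tr}\,e(J')|\le\eta/2$.

*Variance.* One Rademacher probe is unbiased and has variance at most $2\|D_\ell\|_F^2$. By Lemma 12,
$$\mathbf{Var}\,\Gamma\le196\cdot10^{-5}\eta^2\sum_{\ell\in\mathbb Z}2^{-|\ell|/2}\le0.012\,\eta^2 .$$
Chebyshev's inequality gives the stated success probability.

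*Cost.* If any level is evaluated exactly, $k$ products give a factorization $J-J'=AB^\top$ with $A,B\in\mathbb R^{d\times2k}$. Then
$$\mathrm{tr}\bigl(J^j-J'^{\,j}\bigr)=\sum_{i=0}^{j-1}\mathrm{tr}\bigl((J'^{\,j-1-i}B)^\top J^iA\bigr).\tag{9}$$
So level $\ell$ costs $O(2^\ell N\min\{k,m_\ell\})$ products in either branch. The total is at most
$$CN\Bigl(2^{\ell_*}+k\sum_{\ell\in\mathbb Z}2^\ell\min\bigl\{1,\eta^{-2}2^{|\ell|/2}4^{-2^\ell}\bigr\}\Bigr).$$

For $\eta\ge1/2$, the sum is $O(\eta^{-2})$. For $\eta<1/2$, the levels with $2^\ell\le2\log_2(1/\eta)$ contribute $O(\log(1/\eta))$. The other levels satisfy $\eta^{-2}2^{-2^\ell}\le1$ and contribute $O(1)$.

In both cases the sum is $O(\log(1+\eta^{-2}))$. Since $N=O(\sqrt\kappa)$ and $2^{\ell_*}=O(\log(2k/\eta))$, the cost is $O(\mathcal M)$. ∎

## 6 Conclusion

In the ranges of Theorem 3, the missing-data computation of [1] takes $\Theta(\min\{d,\mathcal M\})$ matrix-vector products. Its dependence on the total number of variables can be removed, but the product of probe count and polynomial degree cannot.

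We do not prove matching lower bounds for $d<2k$, for $\kappa<\kappa_0$, or for moderate $d$ when $\eta>c_0\sqrt{k/\log2k}$. Our hard inputs are dense, so the results do not limit methods that exploit sparsity, such as the grid structure of the ozone model.

## Appendix A: Proof of Corollary 4

Since $\log(1+y^2)\le y$ for $y\ge0$, setting $\eta=\varepsilon k$ gives
$$\mathcal M\le\sqrt\kappa\bigl(1/\varepsilon+\log(2/\varepsilon)\bigr)=O(\sqrt\kappa/\varepsilon).$$
For the lower bound, take $k=\lceil1/\varepsilon\rceil$. Then $1\le\eta\le2$, and Theorem 3(b) gives $Q\ge ck\sqrt\kappa$ for large $d$.

For $k=d$, Theorem 2 and the bound $Q\le d$ give
$$Q\le C\min\Bigl\{d,\ \frac{\sqrt\kappa}{\varepsilon^2d}+\sqrt\kappa\log\frac2\varepsilon\Bigr\}\le C\Bigl(\frac{\kappa^{1/4}}\varepsilon+\sqrt\kappa\log\frac2\varepsilon\Bigr).$$
When $\varepsilon\le\kappa^{-1/2}$, the right side is $O(\kappa^{1/4}/\varepsilon)$. ∎

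## Appendix B: Proof of Corollary 5

At $\eta=1$ we have $\mathcal M=\Theta(k\sqrt\kappa)$. For $k$ above an absolute constant, $1\le c_0\sqrt{k/\log2k}$. Theorem 2, the bound $Q\le d$ and Theorem 3(a) give the claim. ∎
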